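# Exact conditions for uniform inference on the Davydov–Greselin inequality curve

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the Davydov–Greselin curve, which compares the mean incomes of the poorest and the richest fraction $p$ of a population, can be estimated at the rate $\sqrt n$ uniformly in $p\in[0,1]$. For an arbitrary income distribution, this is decided by the finiteness of the variance and by one integral test, built on the curve itself. If the criterion fails, no estimator attains this rate locally uniformly. We then characterize weak convergence in $C[0,1]$, and prove that bootstrap bands are valid under the same conditions. For log-logistic incomes, weak convergence holds exactly when the Gini index lies strictly between $1/4$ and $1/2$. It fails for every unbounded distribution with a positive minimum income. Finally, for regularly varying tails below the threshold of the test, we find the true rate and a limit law of Poisson type.

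## 1 Introduction

Let $X\ge0$ be a non-constant income variable with cdf $F$, quantile function $Q=F^{-1}$ and finite mean $\mu$. Let $x_0$ and $T_0\le\infty$ be the endpoints of its support, and put $R(u)=Q(1-u)$. The incomes held by the poorest and by the richest fraction $p$ of the population are
$$L(p)=\int_0^pQ(u)\,du,\qquad M(p)=\int_0^pR(u)\,du,$$
and $l=L/\mu$ is the Lorenz curve. Gastwirth (2016) and Davydov and Greselin (2020) proposed to compare these two opposite groups directly. This leads to the inequality curve
$$D(p)=D_F(p)=1-\frac{L(p)}{M(p)},\quad 0<p\le1,\qquad D(0)=1-\frac{x_0}{T_0}.\tag{1.1}$$

The curve was designed to show what happens at the two extremes of a distribution, that is, for small $p$. The available inference, however, either integrates over this region or leaves it out. Davydov and Greselin (2017) proved asymptotic normality for the index $\int_0^1D(p)\,dp$ under a moment of order $2+\delta$. They later obtained weak convergence in $C[0,1]$ for an integrated version of the curve (Davydov and Greselin, 2021). Jokiel-Rokita and Piątek (2023) gave a Gaussian limit for a quantile analogue of (1.1) on compact subintervals of $(0,1)$.

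For the Lorenz curve, uniform limit theory goes back to Goldie (1977); see also Csörgő, Gastwirth and Zitikis (1998) on confidence bands. Recently, Beare and Kaji (2026) showed that the Lorenz process converges in $C[0,1]$ if and only if $\mathbb EX^2<\infty$ and $Q$ is continuous on $(0,1)$. This covers (1.1) on intervals $[\delta,1]$, but not at the origin, where numerator and denominator both vanish.

We therefore ask for which distributions the *whole* curve (1.1) can be estimated at the rate $\sqrt n$, with a Gaussian limit. To our knowledge the question has not been considered before. Put
$$S(p)=\int_0^pR(u)^2\,du,$$
and let $W$ be a Brownian motion. We show that the functional central limit theorem holds if and only if $\mathbb EX^2<\infty$, $Q$ is continuous, and
$$\frac{D(0)-D(p)}{M(p)}\,W\big(S(p)\big)\longrightarrow0\quad\text{a.s. as }p\to0.\tag{1.2}$$
The rate $\sqrt n$ alone holds if and only if $\mathbb EX^2<\infty$ and the process in (1.2) is bounded. No regularity of the tails is assumed.

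Both conditions can be written as integral tests, in the tradition of Chibisov (1964), O'Reilly (1974) and Csörgő, Csörgő, Horváth and Mason (1986) for weighted empirical processes. In our problem the weight is generated by the curve itself, and the two tails can compensate for each other. Moreover, the random denominator is not consistent in relative terms near the origin, so that the process cannot be linearized there.

The paper is organized as follows. Section 2 presents the estimator and the test. Section 3 contains the main results, whose proofs rest on the lemmas of Section 4. Section 5 applies them to the usual income models, and Section 6 concludes.

## 2 Estimators

Let $X_i=Q(U_i)$, $i\le n$, where the $U_i$ are independent and uniform on $(0,1)$. The empirical cdf $F_n$ gives the curves $L_n$, $M_n$, $l_n$, and the estimator
$$D_n=1-G_n,\qquad G_n=L_n/M_n,\qquad G_n(0)=X_{1:n}/X_{n:n}.$$
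If all observations vanish, an event whose probability tends to $0$, we put $G_n\equiv1$. We also write $G=1-D$.

The lower mean $L(p)/p$ is nondecreasing and the upper mean $B(p)=M(p)/p$ is nonincreasing. Hence $G$ and $G_n$ are continuous and nondecreasing, $G_n(0)\ge G(0)$, and $G(p)<1$ for $p<1$. Moreover,
$$p\max\{\mu,R(p)\}\le M(p)\le\sqrt{pS(p)},\qquad M(\lambda p)\le\lambda M(p)\quad(1\le\lambda\le 1/p).\tag{2.1}$$
From $M(p)=\mu-L(1-p)$ we get the inversion formula
$$l(p)=\frac{G(p)\,[1-G(1-p)]}{1-G(p)G(1-p)},\tag{2.2}$$
whose denominator is at least $1-G(1/2)>0$. The same formula links $l_n$ to $G_n$ when the sample is not constant.

We study the process
$$Z_n=\sqrt n\,(D_n-D)=\sqrt n\,\frac{G\,(M_n-M)-(L_n-L)}{M_n}\tag{2.3}$$
in the norms $\|z\|_\kappa=\sup_{0<p\le1}p^\kappa|z(p)|$, $\kappa\ge0$. The main case is $\kappa=0$. Positive values provide confidence bands when that case fails.

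For a function $\phi$ on $(0,1)$, let $\nu_n(\phi)=n^{-1/2}\sum_i\big(\phi(U_i)-\int\phi\big)$ and $W(\phi)=\int\phi\,dW$. Let $\nu_n'$ be defined as $\nu_n$, from the points $1-U_i$. For $0<p<1$, put
$$a_p=\big(Q(p)-Q\big)_+,\qquad b_p=\big(Q-R(p)\big)_+,\qquad h_p=\frac{a_p+G(p)\,b_p}{M(p)}.$$
The candidate limit of $Z_n$ is the Gaussian process
$$Z(p)=W(h_p)-W(1)\textstyle\int h_p,\qquad Z(0)=Z(1)=0.$$
Let $\mathcal C$ be the set of $p\in(0,1)$ such that $Q$ is continuous at $p$ and at $1-p$. Its complement in $(0,1)$ is countable. When $\mathbb EX^2<\infty$, we use the version of $Z$ given by
$$W(a_p)=Q(p)W(p)-\int_0^pQ\,dW,\qquad W(b_p)=Y(p)-R(p)W'(p),\tag{2.4}$$
where $W'(u)=W(1)-W(1-u)$ and $Y(p)=\int_0^pR\,dW'$. This version is continuous at every point of $\mathcal C$.

Finally, put
$$g(p)=D(0)-D(p),\qquad q(p)=p^\kappa g(p),\qquad v(p)=\frac{q(p)}{M(p)},\qquad \bar v(p)=\max_{p\le t\le1}v(t).$$
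When $\mathbb EX^2<\infty$, the test integral is
$$I_\kappa(c)=\int_0^1\exp\Big\{-\frac{c}{\bar v(p)^2S(p)}\Big\}\frac{dS(p)}{S(p)},\qquad c>0.\tag{2.5}$$
Lemma 4.4 shows that (1.2) holds if and only if $I_0(c)<\infty$ for every $c$.

## 3 Inferential results

We begin with the rate of convergence, and then turn to the Gaussian limit, to the confidence bands, and to the non-Gaussian regime. The letter $C$ denotes constants that may change from line to line.

### 3.1 Root-$n$ consistency of $D_n$

For a bounded function $\phi$ with $\int\phi\,dF=0$, let $F_{n,\phi}$ have density $1+\phi/\sqrt n$ with respect to $F$.

**Theorem 3.1.** *Let $0\le\kappa<1/2$, and consider the condition*
$$\mathbb EX^2<\infty\quad\text{and}\quad I_\kappa(c)<\infty\ \text{ for some }c>0.\tag{3.1}$$

*(a) If (3.1) holds, then $\|Z_n\|_\kappa=O_{\mathbf P}(1)$. This part is true for every $\kappa\ge0$.*

*(b) If (3.1) fails, then $\|Z_n\|_\kappa\to\infty$ in probability.*

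*(c) If (3.1) fails, then for every sequence of estimators $\check D_n$ and every $K<\infty$,*
$$\sup_\phi\ \limsup_n\ \mathbb P_{F_{n,\phi}}\big\{\sqrt n\,\|\check D_n-D_{F_{n,\phi}}\|_\kappa>K\big\}=1.$$

**Corollary 3.2.** *If $x_0>0$ and $T_0=\infty$, then $\sqrt n\,\sup_p|D_n(p)-D(p)|\to\infty$ in probability, and the conclusion of part (c) holds with $\kappa=0$.*

Indeed, if $\mathbb EX^2<\infty$, then (2.1) and $L(p)\ge px_0$ give $v\sqrt S\ge x_0/\sqrt S\to\infty$ as $p\to0$. Hence $I_0\equiv\infty$.

*Proof of Theorem 3.1.* Part (a) follows from Lemma 4.2, which deals with $[\delta,1]$, and Lemma 4.6, which deals with $(0,\delta]$.

For part (b), suppose first that $\mathbb EX^2<\infty$ and $I_\kappa\equiv\infty$. By Lemma 4.7 and the zero–one law for Gaussian suprema,
$$\sup_{p\in\mathcal C}p^\kappa|Z(p)|=\infty\quad\text{a.s.}\tag{3.2}$$
By Lemma 4.2, the finite-dimensional distributions of $Z_n$ on $\mathcal C$ converge to those of $Z$. Taking finite sets that increase to a dense subset of $\mathcal C$, we get $\|Z_n\|_\kappa\to\infty$ in probability.

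Suppose now that $\mathbb EX^2=\infty$, and fix $p<1$ with $L(p)>0$. Parts (i) and (iii) of Lemma 4.1, with $f\equiv1$, give $\sqrt n\,(L_n-L)(p)=O_{\mathbf P}(1)$. By (2.2), on the event $\{\|Z_n\|_\kappa\le K\}$ the variable $\sqrt n\,(l_n-l)(p)$ is bounded by a constant for large $n$. Since $\bar X_n=L_n(p)/l_n(p)$, it suffices to show that $\mathbb P\{\sqrt n\,|\bar X_n-\mu|\le K'\}\to0$ for each $K'$.

Let $\varphi$ be the characteristic function of $X$. Esseen's concentration inequality (Petrov, 1975, Chapter III) bounds this probability by
$$CK'\int_{|t|\le1/K'}|\varphi(t/\sqrt n)|^n\,dt.$$
The integral tends to $0$, because $n\big(1-|\varphi(t/\sqrt n)|^2\big)\to\infty$ for $t\ne0$, by Fatou's lemma.

For part (c), let $dF_t=(1+t\phi)\,dF$ and $p\in\mathcal C$. The quantiles of $F_t$ of orders $p$ and $1-p$ tend to those of $F$ as $t\to0$. Lemma 4.1(i) therefore gives
$$\frac{d}{dt}D_{F_t}(p)\Big|_{t=0}=\int_0^1h_p(u)\,\phi(Q(u))\,du.$$
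We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 25.21). It states that, for a functional with values in $\mathbb R^k$ which is differentiable along a linear space of scores, the local minimax risk under a subconvex loss is at least the expected loss of the centered Gaussian vector with the efficient covariance.

If $\mathbb EX^2<\infty$, we use all bounded centered scores. For each finite $A\subset\mathcal C$, the supremum in (c) is then at least $\mathbb P\{\max_{p\in A}p^\kappa|Z(p)|>K\}$, and we conclude by (3.2).

If $\mathbb EX^2=\infty$, we fix $p\in\mathcal C$ with $G(p)>0$ and use the multiples of one score $\phi$ with $\int\phi^2dF=1$. The efficient variance is $\big(\int h_p\,\phi(Q)\big)^2$. It can be made arbitrarily large, since $h_p\notin L^2$. ∎

### 3.2 Asymptotic normality of $D_n$

**Theorem 3.3.** *Let $0\le\kappa<1/2$. The following statements are equivalent:*

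*(i) the processes $p^\kappa Z_n(p)$ converge weakly in $C[0,1]$;*

*(ii) these processes are tight in $C[0,1]$;*

*(iii) $\mathbb EX^2<\infty$, $Q$ is continuous on $(0,1)$, and $I_\kappa(c)<\infty$ for every $c>0$.*

*The limit is then $p^\kappa Z(p)$. The implication from (iii) to (i) is true for every $\kappa\ge0$.*

If the coefficient of variation within the richest group stays bounded, the test can be read from the graph of $D$ alone.

**Corollary 3.4.** *Suppose that*
$$pS(p)=O\big(M(p)^2\big)\quad\text{as }p\to0.\tag{3.3}$$
*Then Theorems 3.1 and 3.3 remain true if $I_\kappa$ is replaced by*
$$\widetilde I_\kappa(c)=\int_0^1\exp\Big\{-\frac{c\,p^{1-2\kappa}}{[D(0)-D(p)]^2}\Big\}\frac{dp}p,\qquad\text{where }e^{-c/0}=0.$$

Condition (3.3) holds for bounded $X$. By Karamata's theorem, it also holds when $R$ is regularly varying at $0$ with index in $(-1/2,0]$.

*Proof of Theorem 3.3.* Assume (iii). Lemma 4.2 gives convergence in $C[\delta,1]$ for every $\delta>0$. Lemma 4.6 applies with $c$ arbitrarily small. It gives equicontinuity at the origin, and shows that the limit vanishes there. This proves (i), which implies (ii).

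Assume (ii). Then $\mathbb EX^2<\infty$ by Theorem 3.1. By (2.2) and Taylor's formula, $\sqrt n\,(l_n-l)$ is tight in $C[\delta,1-\delta]$ for each $\delta>0$. Since $L_n=\bar X_nl_n$, so is $\sqrt n\,(L_n-L)$.

Suppose that $Q$ jumps at $t\in(0,1)$. With probability bounded away from zero for large $n$, we have $F_n(Q(t))\ge t+n^{-1/2}$. On this event $\sqrt n\,(L_n-L)$ decreases by at least $Q(t+)-Q(t)$ over $[t,t+n^{-1/2}]$, which contradicts tightness. Hence $Q$ is continuous. This is the same obstruction as in Beare and Kaji (2026).

By Lemma 4.2, any subsequential limit has the law of $p^\kappa Z(p)$ on $(0,1]$. Thus $p^\kappa Z(p)$ converges a.s. as $p\to0$. Being Gaussian, it converges in mean square, so $p^\kappa(h_p-\int h_p)$ converges in $L^2(0,1)$.

For $p\le1/4$ the function $h_p$ vanishes on $[p,1-p]$. Hence $(\int h_p)^2\le2p\int h_p^2$, and
$$\Big(\int h_p\Big)^2\le4p\,\operatorname{Var}Z(p),\qquad p\le1/4.\tag{3.4}$$
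It follows that $p^\kappa\int h_p\to0$, so that $p^\kappa(h_p-\int h_p)\to0$ pointwise. The limit in $L^2$ is therefore zero, and $p^\kappa Z(p)\to0$ a.s. Lemma 4.7 now gives $I_\kappa(c)<\infty$ for every $c$. ∎

*Proof of Corollary 3.4.* Put
$$\eta_k=2^{k/2}q(2^{-k}).\tag{3.5}$$
On $[2^{-k-1},2^{-k}]$ we have $\eta_{k+1}^2/2\le q(p)^2/p\le2\eta_k^2$. Hence $\widetilde I_\kappa(c)$ is finite for some (every) $c$ if and only if $\sum_k\exp(-c/\eta_k^2)$ is finite for some (every) $c$.

On the same interval, (2.1) and (3.3) give $v(p)\le C\eta_k/\sqrt{S(2^{-k})}$. By Lemmas 4.3(i) and 4.4(ii), the condition on $\widetilde I_\kappa$ implies the corresponding one on $I_\kappa$, for every $\kappa\ge0$. Conversely, the necessity of the test was obtained from Lemma 4.7, which also yields the condition on $(\eta_k)$. ∎

### 3.3 Bootstrap confidence bands

Let $D_n^*$ be computed from $n$ draws with replacement from the sample, and put $Z_n^*=\sqrt n\,(D_n^*-D_n)$. For $0<\alpha<1$, let $z_n^*$ be the conditional $(1-\alpha)$-quantile of $\|Z_n^*\|_\kappa$.

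**Theorem 3.5.** *Let $\kappa\ge0$ and assume condition (iii) of Theorem 3.3. Then the conditional law of $p^\kappa Z_n^*(p)$ in $C[0,1]$ converges weakly, in probability, to the law of $p^\kappa Z(p)$. Moreover,*
$$\mathbb P\Big\{|D_n(p)-D(p)|\le\frac{z_n^*}{p^\kappa\sqrt n}\ \text{ for all }p\in(0,1]\Big\}\longrightarrow1-\alpha.$$

*Proof.* Let $\nu_n^*$ be the empirical process of the resampled $U_i$, centered at the sample. Then $\nu_n^\circ=\nu_n+\nu_n^*$ is their empirical process centered at the uniform law. We use the theorem of Giné and Zinn (1990): on a Donsker class with a finite envelope, $\nu_n^*$ has conditionally, in probability, the same weak limit as $\nu_n$ (van der Vaart and Wellner, 1996, Theorem 3.6.1).

This applies to the class in the proof of Lemma 4.2. It also applies to the classes $\{\bar v(t)f\mathbf 1_{(0,t]}\}$, $f\in\{R,B\}$, that appear in (4.2). Indeed, $\{f\mathbf 1_{(0,t]}\}$ is totally ordered and has a square integrable envelope, which takes care of $t\ge\delta$. Lemma 4.5 gives equicontinuity at $t=0$, where the limit vanishes.

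Under the joint law of sample and resample, the conclusion of Lemma 4.5 thus holds for $\nu_n^\circ$ and every $c>0$. Parts (i) and (iii) of Lemma 4.1 hold for arbitrary points. Part (ii) holds with a doubled bound, since the resampled uniform cdf at $y$ has mean $y$ and variance at most $2y/n$. The proofs of Lemmas 4.2 and 4.6 therefore apply to $\sqrt n\,(D_n^*-D)$.

Subtracting $Z_n$, we find that $Z_n^*(p)=\nu_n^*(h_p)+o_{\mathbf P}(1)$ uniformly on $[\delta,1)$, and that
$$\lim_{\delta\to0}\limsup_n\mathbb P\Big\{\sup_{p\le\delta}p^\kappa|Z_n^*(p)|>\varepsilon\Big\}=0\qquad(\varepsilon>0).$$
Markov's inequality transfers both statements to conditional probabilities, and the first assertion follows.

Now take $p\in(1/2,1)$ with $G(p)>0$. As a function of $x=Q(u)$, the function $M(p)h_p$ is piecewise linear with the nonzero slopes $-1$, $G(p)-1$ and $G(p)$. The support of $F$ is a nondegenerate interval, so $\operatorname{Var}Z(p)>0$. The norm of a nonzero centered Gaussian element of $C[0,1]$ has a continuous cdf, strictly increasing on $(0,\infty)$ (Davydov, Lifshits and Smorodina, 1998, Section 11). This gives the coverage statement. ∎

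### 3.4 The non-Gaussian regime

Let $(\Gamma_i)$ and $(\Gamma_i')$ be the arrival times of two independent Poisson processes with unit rate. For the standard facts on regular variation used below, see Bingham, Goldie and Teugels (1987).

**Theorem 3.6.** *Suppose that $D(0)=1$, and that $Q$ and $R$ are positive and regularly varying at $0$, with indices $\gamma_0\ge0$ and $-\gamma_1\le0$. Assume that $\gamma=\gamma_0+\gamma_1<1/2$. Put*
$$\rho_n=\frac{Q(1/n)}{R(1/n)},\qquad \mathcal G(s)=\frac{\int_0^s\Gamma_{\lceil y\rceil}^{\gamma_0}\,dy}{\int_0^s(\Gamma'_{\lceil y\rceil})^{-\gamma_1}\,dy}.$$
*Then*
$$\frac1{\rho_n}\sup_p|D_n(p)-D(p)|\Longrightarrow\Xi=\max\Big\{\mathcal G(1),\ \sup_{s\ge1}\Big|\mathcal G(s)-\frac{1-\gamma_1}{1+\gamma_0}\,s^\gamma\Big|\Big\},$$
*and $0<\Xi<\infty$ a.s.*

*Proof.* The proof has two steps.

*Step 1.* Fix an integer $K$. The vector $\big(nU_{i:n},\,n(1-U_{n+1-i:n})\big)_{i\le K}$ converges in law to $(\Gamma_i,\Gamma_i')_{i\le K}$. By regular variation, $G_n(\cdot/n)/\rho_n\Rightarrow\mathcal G$ in $C[1,K]$. By Karamata's theorem, $G(s/n)/\rho_n\to\frac{1-\gamma_1}{1+\gamma_0}s^\gamma$ uniformly on $[1,K]$.

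On $[0,1/n]$ the curve $G_n$ is constant, while $G$ increases from $0$. The largest error on this interval is thus attained at an endpoint. Hence $\rho_n^{-1}\sup_{p\le K/n}|G_n-G|\Rightarrow\Xi_K$, where $\Xi_K$ is defined as $\Xi$ with $s\le K$.

*Step 2.* We show that, for every $\varepsilon>0$,
$$\lim_{K\to\infty}\limsup_n\mathbb P\Big\{\sup_{p\ge K/n}|G_n(p)-G(p)|>\varepsilon\rho_n\Big\}=0.\tag{3.6}$$
Fix $\theta\in(\gamma,1/2)$. By Karamata's theorem and Potter's bounds, there is $\delta\le1/8$ such that
$$tQ(4t)\le CL(t),\qquad tS(4t)\le CM(t)^2,\qquad G(2t)\le C\rho_n(nt)^\theta\qquad(1/n\le t\le\delta).$$
Since $\gamma_1<1/2$, we have $\mathbb EX^2<\infty$. By Lemma 4.2, the error on $[\delta,1]$ is $O_{\mathbf P}(n^{-1/2})=o_{\mathbf P}(\rho_n)$.

Let $t=2^jK/n\le\delta$ and $p\in[t,2t]$. On the event $E_n(K/n)$ of Lemma 4.1, parts (i) and (iii) of that lemma give
$$\sqrt n\,|L_n-L|(p)\le Q(4t)\sup_{s\le4t}|\nu_n(\mathbf 1_{(0,s]})|,\qquad \sqrt n\,|M_n-M|(p)\le\sup_{s\le4t}|\nu_n'(R\mathbf 1_{(0,s]})|.$$
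We apply Lemma 4.1(iv) and Doob's inequality. On $E_n(K/n)$, outside an event of probability at most $C\varepsilon^{-2}(nt)^{2\theta-1}$, both $|L_n/L-1|$ and $|M_n/M-1|$ are at most $\varepsilon(nt)^{-\theta}$ on $[t,2t]$. For $\varepsilon\le1/2$, this gives $|G_n-G|\le C\varepsilon\rho_n$ on that interval.

Summing over $j\ge0$, the total exceptional probability is at most $96/K+C\varepsilon^{-2}K^{2\theta-1}$. This proves (3.6). Together with Step 1, it shows that $\Xi_K$ increases to a finite limit $\Xi$, and gives the asserted convergence. Finally, $\Xi\ge\mathcal G(1)>0$. ∎

## 4 Proofs

Let $u_n(p)$ and $u_n'(p)$ be the $\lceil np\rceil$-th smallest of the $U_i$ and of the $1-U_i$, respectively. The first lemma collects standard tools. Part (i) rests on the dual representation of integrated quantiles (Ogryczak and Ruszczyński, 2002), and part (iv) is the usual Poissonization inequality (see Einmahl, 1987).

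**Lemma 4.1.** *(i) Let $H$ be a cdf on $[0,\infty)$ with finite mean, and let $0<p<1$. Then $L_H(p)-L(p)$ lies between the values of $-\int(y-x)_+\,d(H-F)(x)$ at a $p$-quantile $y$ of $F$ and at one of $H$. Likewise, $M_H(p)-M(p)$ lies between the values of $\int(x-y)_+\,d(H-F)(x)$ at their $(1-p)$-quantiles. In particular,*
$$-\nu_n(a_p)\le\sqrt n\,(L_n-L)(p)\le-\nu_n(a_{u_n(p)}),\qquad \nu_n(b_{u_n'(p)})\le\sqrt n\,(M_n-M)(p)\le\nu_n(b_p).$$

*(ii) The event $E_n(r)=\{u_n(p)\le2p\text{ and }u_n'(p)\le2p\text{ for all }p\in[r,1]\}$ has probability at least $1-96/(nr)$.*

*(iii) Let $f$ be integrable, and let $\phi:(0,1)\to[0,1]$ be nonincreasing and vanish on $(t,1)$. Then $|\nu_n(f\phi)|\le\sup_{s\le t}|\nu_n(f\mathbf 1_{(0,s]})|$. In particular,*
$$|\nu_n(b_t)|\le\sup_{s\le t}|\nu_n'(R\mathbf 1_{(0,s]})|,\qquad B(t)\sup_{s\le t}|\nu_n(\mathbf 1_{(0,s]})|\le2\sup_{s\le t}|\nu_n(B\mathbf 1_{(0,s]})|.\tag{4.1}$$

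*(iv) There is an absolute constant $C_0$ such that any event determined by the set of sample points in $(0,1/2]$ has probability at most $C_0$ times its probability under a Poisson process of intensity $n$.*

*Proof.* (i) We have
$$L(p)=\max_y\{py-\mathbb E(y-X)_+\},\qquad M(p)=\min_y\{py+\mathbb E(X-y)_+\}.$$
The extrema are attained at any quantile of order $p$ and $1-p$, respectively. The same holds for $H$. Insert each optimizer into the other problem.

(ii) Let $H_n$ be the empirical cdf of the $U_i$, and let $y_j=(3/2)^jr$. By Chebyshev's inequality, $H_n(y_j)\ge3y_j/4$ for all $y_j\le1$, except with probability at most $\sum_j16/(ny_j)\le48/(nr)$. These inequalities give $H_n(2p)\ge p$, that is $u_n(p)\le2p$, for $r\le p\le1/2$. The same argument applies to $u_n'$.

(iii) Write $\phi=\int_0^1\mathbf 1_{\{\phi>y\}}\,dy$. Each level set is an interval $(0,s)$ or $(0,s]$ with $s\le t$, which gives the inequality. For the first bound in (4.1), apply it to $\nu_n'$ with $f=R$ and $\phi=(1-R(t)/R)\mathbf 1_{\{R>R(t)\}}$. For the second, write
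$$B(t)\mathbf 1_{(0,s]}=B\mathbf 1_{(0,s]}-B\cdot\big(1-B(t)/B\big)\mathbf 1_{(0,s]}.$$

(iv) Condition the Poisson process on having $n$ points in $(0,1)$, and use the independence of its two halves. The resulting factor is at most $\max_j\mathbb P\{\mathrm{Poi}(n/2)=j\}/\mathbb P\{\mathrm{Poi}(n)=n\}$, which is bounded by Stirling's formula. ∎

The next lemma is essentially contained in Beare and Kaji (2026). We give a short proof.

**Lemma 4.2.** *Let $\mathbb EX^2<\infty$ and $\delta>0$. Then $\sup_{p\ge\delta}|Z_n(p)|=O_{\mathbf P}(1)$, and $Z_n(p)=\nu_n(h_p)+o_{\mathbf P}(1)$ for each $p\in\mathcal C$. If $Q$ is continuous, this expansion is uniform on $[\delta,1)$, and $Z_n\Rightarrow Z$ in $C[\delta,1]$.*

*Proof.* The class $\{(Q-y)_+:0\le y\le\infty\}$ is totally ordered, hence VC-subgraph, and has the square integrable envelope $Q$. It is therefore Donsker (van der Vaart and Wellner, 1996, Sections 2.5–2.6). It is also continuous in $y$ for the $L^2$ norm. So $\Lambda_n(y)=\nu_n((Q-y)_+)$ converges weakly in $C[0,\infty]$.

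By Lemma 4.1(i), $\sqrt n\,(M_n-M)(p)$ lies between $\Lambda_n(R(p))$ and $\Lambda_n(R(u_n'(p)))$. It is thus $O_{\mathbf P}(1)$ uniformly in $p$. Since $\sup_p|u_n'(p)-p|\to0$ in probability, it equals $\Lambda_n(R(p))+o_{\mathbf P}(1)$ at the continuity points of $R$. If $Q$ is continuous, then $R$ extends to a continuous map from $[0,1]$ to $[0,\infty]$, and the approximation is uniform.

Now use (2.3), together with $L_n(p)=\bar X_n-M_n(1-p)$ and $\nu_n(a_p)=\Lambda_n(Q(p))-\Lambda_n(0)$. ∎

In the rest of this section we assume that $\mathbb EX^2<\infty$. We use the fact that a separable Gaussian process which is bounded with positive probability is a.s. bounded, with an integrable supremum (Ledoux and Talagrand, 1991, Chapter 3).

A nonnegative sequence $s=(s_k)$ belongs to $\mathcal A$ (respectively $\mathcal A_0$) if $\sum_k\exp(-c/s_k^2)<\infty$ for some (respectively every) $c>0$. Below, parentheses always indicate this second reading. With independent standard normal variables $N_k$, put
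$$[s]_K=\mathbb E\sup_{k\ge K}s_k|N_k|.$$
This functional is monotone and sublinear in $s$.

**Lemma 4.3.** *(i) If $s\in\mathcal A$ ($\mathcal A_0$) and $\tau_k>0$, then $\limsup_ks_k\tau_k^{-1/2}\max_{u\le\tau_k}|W(u)|$ is a.s. finite (zero).*

*(ii) If $\lim_K[s]_K$ is finite (zero), then $s\in\mathcal A$ ($\mathcal A_0$).*

*(iii) If $\phi_k\in L^2$, the sets $J_k$ are disjoint, and $s_k=\|\phi_k\mathbf 1_{J_k}\|_{L^2}$, then $[s]_K\le\mathbb E\sup_{k\ge K}|W(\phi_k)|$.*

*Proof.* Part (i) follows from $\mathbb P\{\max_{u\le\tau}|W(u)|>x\sqrt\tau\}\le2e^{-x^2/2}$ and the Borel–Cantelli lemma.

For (ii), suppose that $[s]_K<y$. The second Borel–Cantelli lemma forces $\sum_k\mathbb P\{s_k|N_k|>y\}<\infty$. Since $\mathbb P\{|N_k|>x\}\ge e^{-x^2}/C$, we get $\sum_k\exp(-y^2/s_k^2)<\infty$.

For (iii), take random signs $\varepsilon_k$, independent of each other and of $W$. Let $\varepsilon(u)=\varepsilon_k$ on $J_k$, and $\varepsilon(u)=1$ elsewhere. The sequence $W(\varepsilon\phi_k)$ has the law of $W(\phi_k)$. Averaging $\varepsilon_kW(\varepsilon\phi_k)$ over the signs gives the variables $W(\phi_k\mathbf 1_{J_k})$, which are independent with variances $s_k^2$. Jensen's inequality completes the proof. ∎

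Near the origin, $S$ is continuous and strictly increasing. For $k\ge k_0$, with $k_0$ large, define $t_k$ by $S(t_k)=2^{-k}$, and put
$$\sigma_k=2^{-k/2}\bar v(t_k),\qquad \Sigma(c)=\sum_k\exp(-c/\sigma_k^2).$$

**Lemma 4.4.** *(i) If $I_\kappa(c)<\infty$, then $\Sigma(2c)<\infty$ and $\bar v(p)^2S(p)\to0$ as $p\to0$. If $\Sigma(c)<\infty$, then $I_\kappa(2c)<\infty$.*

*(ii) $I_\kappa(c)<\infty$ for some (every) $c$ if and only if $\limsup_{p\to0}v(p)|W(S(p))|$ is a.s. finite (zero).*

*Proof.* On $[t_{k+1},t_k]$ we have $\sigma_k^2/2\le\bar v^2S\le2\sigma_{k+1}^2$, and the measure $dS/S$ has mass $\log2$. This proves (i). The direct implication in (ii) follows from Lemma 4.3(i) with $\tau_k=2^{1-k}$.

For the converse, note that $\mathbb E\sup_{p\le\delta}v(p)|W(S(p))|$ has a finite (zero) limit as $\delta\to0$. Let $p_k$ maximize $v$ on $[t_k,t_{k-1}]$. Put $s_k=2^{-k/2}v(p_k)$ for $k>k_0$, and $s_{k_0}=\sigma_{k_0}$. Parts (iii) and (ii) of Lemma 4.3, with
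$$\phi_k=v(p_k)\mathbf 1_{(0,S(p_k)]},\qquad J_k=(2^{-k-1},2^{-k}],$$
show that $s\in\mathcal A$ ($\mathcal A_0$). Since $\sigma_k=\max_{j\le k}2^{(j-k)/2}s_j$, we have
$$\Sigma(c)\le\sum_j\sum_{i\ge0}\exp(-2^ic/s_j^2).$$
The right side is finite whenever $\sum_j\exp(-c/s_j^2)$ is. ∎

We now turn to the empirical process near the origin. Put
$$\Delta_n(\delta)=\sup_{0<t\le\delta}\bar v(t)\max\big\{|\nu_n(B\mathbf 1_{(0,t]})|,\ |\nu_n'(B\mathbf 1_{(0,t]})|,\ |\nu_n'(R\mathbf 1_{(0,t]})|\big\}.\tag{4.2}$$

**Lemma 4.5.** *If $\kappa\ge0$ and $I_\kappa(c)<\infty$, then $\lim_{\delta\to0}\limsup_n\mathbb P\{\Delta_n(\delta)>16\sqrt c\}=0$.*

*Proof.* Since $\nu_n'$ has the law of $\nu_n$, it is enough to consider $\nu_n(f\mathbf 1_{(0,t]})$ with $f\in\{R,B\}$. Both functions are nonincreasing and satisfy $\int_0^tf^2\le4S(t)$. For $B$, this is Hardy's inequality.

Fix $\theta\in(0,1)$ and put $f_n=f\mathbf 1_{(\theta/n,1)}$. With probability at least $1-\theta$, no $U_i$ lies in $(0,\theta/n]$. In that case
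$$\bar v(t)\,\big|\nu_n\big((f-f_n)\mathbf 1_{(0,t]}\big)\big|=\bar v(t)\sqrt n\int_0^{t\wedge\theta/n}f\le2\bar v(t)\sqrt{S(t)}.$$
By Lemma 4.4(i), this is less than $8\sqrt c$ for small $t$.

For the part with $f_n$, we pass to a Poisson process by Lemma 4.1(iv). Then $t\mapsto\nu_n(f_n\mathbf 1_{(0,t]})$ becomes a martingale $\xi$ with independent increments. Let $m$ satisfy $t_m\le\theta/n<t_{m-1}$. The martingale vanishes on $[0,t_m]$. Its variance at $t_{k-1}$ is at most $V=8\cdot2^{-k}$, and its jumps are bounded by
$$\frac{f(\theta/n)}{\sqrt n}\le2\sqrt{\frac{S(\theta/n)}\theta}\le\frac{3\cdot2^{-m/2}}{\sqrt\theta}=:\beta.$$
Bernstein's maximal inequality states that
$$\mathbb P\Big\{\sup_{t\le t_{k-1}}|\xi(t)|>x\Big\}\le2\exp\Big\{-\frac{x^2}{2V+2\beta x/3}\Big\}.$$
With $x=8\sqrt c\,2^{-k/2}/\sigma_k$, it gives
$$\mathbb P\Big\{\sup_{t_k\le t\le t_{k-1}}\bar v(t)|\xi(t)|>8\sqrt c\Big\}\le2\exp\Big\{-\frac{2c}{\sigma_k^2}\Big\}+2\exp\Big\{-\frac{2\sqrt{c\theta}\,2^{(m-k)/2}}{\sigma_k}\Big\}.$$
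We sum over $K<k\le m$. Since $\Sigma(2c)<\infty$ and $\sup_{k>K}\sigma_k\to0$, the sum tends to $0$ as $K\to\infty$, uniformly in $n$. Finally, let $\theta\to0$. ∎

**Lemma 4.6.** *There is an absolute constant $C_1$ such that, if $\kappa\ge0$ and $I_\kappa(c)<\infty$, then*
$$\lim_{\delta\to0}\limsup_n\mathbb P\Big\{\sup_{0<p\le\delta}p^\kappa|Z_n(p)|>C_1\sqrt c\Big\}=0.$$

*Proof.* We start from the identity
$$M(r)g(r)=\int_0^r\big(Q(u)-x_0\big)\,du+\int_0^r\big(x_0-G(0)R(u)\big)\,du,\tag{4.3}$$
in which both integrands are nonnegative and nondecreasing.

If $g(r)=0$ for some $r>0$, both integrands vanish on $(0,r)$. On $E_n(r/4)$ we then have $L_n(p)=px_0=G(0)M_n(p)$ for $p\le r/4$, and the lemma follows. So assume that $g>0$ on $(0,1]$.

Let $p\le\delta/4$ and $t\le2p$. By (4.3) with $r=4p$, both integrands at $u=2p$ are at most $2B(4p)g(4p)$. Hence the functions $a_t$ and $G(0)b_t$ have the same bound. For the second one, recall that either $G(0)=0$ or $x_0=G(0)T_0$. Lemma 4.1(iii) now gives
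$$|\nu_n(a_t)|\le4g(4p)\sup_{s\le4p}|\nu_n(B\mathbf 1_{(0,s]})|,\qquad G(0)|\nu_n(b_t)|\le4g(4p)\sup_{s\le4p}|\nu_n'(B\mathbf 1_{(0,s]})|.$$
By (2.1), we have $p^\kappa g(4p)/M(p)\le4v(4p)$ and $v(p)\le2v(2p)$. Using also the first bound in (4.1) and the monotonicity of $\bar v$, we obtain
$$\frac{p^\kappa|\nu_n(a_t)|}{M(p)}\le16\Delta_n(\delta),\qquad \frac{p^\kappa G(0)|\nu_n(b_t)|}{M(p)}\le16\Delta_n(\delta),\qquad \frac{q(p)|\nu_n(b_t)|}{M(p)}\le2\Delta_n(\delta).\tag{4.4}$$

Put $\lambda=16\sqrt c$ and, for large $n$, choose $p_n$ with $q(p_n)=4\lambda/\sqrt n$. Then $p_n\to0$. By (2.1) and Lemma 4.4(i),
$$\frac{4\lambda}{\sqrt{np_n}}=\frac{q(p_n)}{\sqrt{p_n}}\le v(p_n)\sqrt{S(p_n)}\to0.$$
Thus $np_n\to\infty$ and $\mathbb P(E_n(p_n))\to1$. We work on the event $E_n(p_n)\cap\{\Delta_n(\delta)\le\lambda\}$.

For $p_n\le p\le\delta/4$, Lemma 4.1(i) and the last bound in (4.4) control the random denominator:
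$$\Big|\frac{M_n(p)}{M(p)}-1\Big|\le\frac{2\lambda}{\sqrt n\,q(p)}\le\frac12.$$
Since $G=G(0)+g$, relations (2.3) and (4.4) give $p^\kappa|Z_n(p)|\le2(16+16+2)\lambda=68\lambda$.

For $p\le p_n$ we use monotonicity instead. We have $G(0)\le G_n(p)\le G_n(p_n)$ and $G(0)\le G(p)\le G(p_n)$, so that
$$p^\kappa|Z_n(p)|\le p_n^\kappa|Z_n(p_n)|+\sqrt n\,q(p_n)\le72\lambda.$$
Lemma 4.5 completes the proof. ∎

The last lemma recovers the test from the Gaussian process.

**Lemma 4.7.** *Let $0\le\kappa<1/2$. Suppose that $p^\kappa Z(p)$ is a.s. bounded on $\mathcal C\cap(0,1/4]$ (and tends to zero as $p\to0$ in this set). Then the sequence (3.5) belongs to $\mathcal A$ ($\mathcal A_0$), and $I_\kappa(c)<\infty$ for some (every) $c$.*

*Proof.* For $\delta\le1/4$, put $\mathcal E(\delta)=\mathbb E\sup_{p\in\mathcal C,\,p\le\delta}p^\kappa|Z(p)|$. Its limit as $\delta\to0$ is finite (zero). By (3.4), we have $\mathbb E|W(1)|\int h_p\le\mathbb E|Z(p)|$. Hence
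$$\mathbb E\sup_{p\in\mathcal C,\,p\le\delta}|W(p^\kappa h_p)|\le2\mathcal E(\delta).\tag{4.5}$$

Since $\int a_p=pQ(p)-L(p)$ and $\int b_p=M(p)-pR(p)$, we have
$$\int h_p=p\,\frac{Q(p)-G(p)R(p)}{M(p)}=p\,G'(p),\qquad p\in\mathcal C.$$
The function $G$ is locally absolutely continuous on $(0,1)$ and continuous at $0$. Therefore
$$g(t)=\int_0^1\Big(\int h_{yt}\Big)\frac{dy}y.$$

For $y\in(0,1]$, let
$$J_m(y)=\{u:\ y2^{-m-1}<\min(u,1-u)\le y2^{-m}\},\qquad m\ge2.$$
These sets are disjoint and have measure $y2^{-m}$. The function $\phi_{k,y}=(y2^{-k})^\kappa h_{y2^{-k}}$ vanishes outside $\bigcup_{j\ge0}J_{k+j}(y)$. The Cauchy–Schwarz inequality on each of these sets gives
$$\eta_k\le\int_0^1y^{-1/2-\kappa}\sum_{j\ge0}2^{-j/2}\,\big\|\phi_{k,y}\mathbf 1_{J_{k+j}(y)}\big\|_{L^2}\,dy.$$
For almost every $y$, all the points $y2^{-k}$ lie in $\mathcal C$. For such $y$ and each fixed $j$, we apply Lemma 4.3(iii) and (4.5). By sublinearity,
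$$[\eta]_K\le\frac{2\,\mathcal E(2^{-K})}{(1/2-\kappa)(1-2^{-1/2})}.$$
Thus $\eta\in\mathcal A$ ($\mathcal A_0$) by Lemma 4.3(ii). Since $q$ is monotone, Lemma 4.3(i) shows that
$$\limsup_{p\to0}\frac{q(p)}p\max_{u\le p}|W'(u)|\quad\text{is a.s. finite (zero).}\tag{4.6}$$

The process $Y$ in (2.4) has the law of $W\circ S$. By Lemma 4.4(ii), it remains to show that $\limsup_{p\to0}v(p)|Y(p)|$ is a.s. finite (zero).

If $T_0<\infty$, integration by parts gives $|Y(p)|\le T_0\max_{u\le p}|W'(u)|$. Since $v(p)\le q(p)/(\mu p)$, the claim follows from (4.6).

If $T_0=\infty$, then $G=g$, and
$$W(p^\kappa h_p)=\frac{p^\kappa W(a_p)}{M(p)}+v(p)W(b_p).$$
For $p\le1/4$, the two terms are independent centered processes. By Jensen's inequality, the bound (4.5) also holds for the second term alone. Finally,
$$v(p)Y(p)=v(p)W(b_p)+v(p)R(p)W'(p),$$
and $v(p)R(p)\le q(p)/p$ by (2.1). Together with (4.6), this proves the claim along $\mathcal C$. It extends to all $p$, because $vY$ is continuous. ∎

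## 5 The inequality curve on income models

We now apply the results to the usual parametric families. Each of them has a continuous quantile function, and satisfies (3.3) when its variance is finite. Corollary 3.4 with $\kappa=0$ gives Table 5.1. The generalized beta law of the second kind (GB2) has density proportional to $x^{ar-1}(1+x^a)^{-r-s}$. It includes the Dagum ($s=1$) and Singh–Maddala ($r=1$) models.

| Model | Order of $D(0)-D(p)$ | Convergence of $Z_n$ in $C[0,1]$ |
|---|---|---|
| Pareto on $[1,\infty)$, index $a>1$ | $p^{1/a}$ | never |
| Lognormal | slowly varying | never |
| Gamma, shape $a$ | $p^{1/a}/\log(1/p)$ | iff $a\le2$ |
| Weibull, shape $a$ | $(p/\log(1/p))^{1/a}$ | iff $a\le2$ |
| Log-logistic, shape $a>1$ | $p^{2/a}$ | iff $2<a<4$ |
| GB2, $as>1$ | $p^{1/(ar)+1/(as)}$ | iff $as>2$ and $\frac1{ar}+\frac1{as}>\frac12$ |

*Table 5.1: The functional central limit theorem in six income models.*

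The log-logistic law has Gini index $1/a$, so convergence holds exactly when this index lies in $(1/4,1/2)$. This is an effect of comparing two *opposite* groups. In the same range, the empirical Bonferroni curve has error $X_{1:n}/\bar X_n$ at $p=0$, and the empirical Zenga curve has error $\bar X_n/X_{n:n}$ at $p=1$. Both errors are of order $n^{-1/a}$, which is larger than $n^{-1/2}$. The error of $D_n$ at the origin is their product.

Theorem 3.6 gives the true rate in the first two rows. For the Pareto law with $a>2$, it is $n^{-1/a}$, so a lighter tail makes uniform estimation slower. For the lognormal law with log-variance $\sigma^2$, we have $\Xi=1$, and
$$\exp\{2\sigma\,\Phi^{-1}(1-1/n)\}\,\sup_p|D_n(p)-D(p)|\longrightarrow1\quad\text{in probability},$$
where $\Phi$ is the standard normal cdf. This rate is slower than every power of $n$.

Simultaneous bands remain available in these cases. The integral $\widetilde I_{1/2}(c)$ is finite for every $c$ as soon as $g(p)^2\log\log(1/p)\to0$. Hence, for every model in the table with finite variance, Theorem 3.5 with $\kappa=1/2$ shows that the band $D_n(p)\pm z_n^*/\sqrt{np}$ has asymptotically exact coverage on all of $(0,1]$.

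Two further examples, both with continuous $Q$, show that the distinctions in Section 3 are needed.

First, let $X$ be bounded, with $Q(u)=\sqrt{u/\log\log(1/u)}$ near $0$. Then $\widetilde I_0(c)$ is finite for large $c$ only. The uniform error is $O_{\mathbf P}(n^{-1/2})$, but $Z_n$ does not converge in $C[0,1]$.

Second, write $\ell=\log(1/p)$, and let $R(p)=p^{-1/2}/\ell$ and $Q(p)=\ell^{-\beta}$ near $0$, where $1<\beta\le3/2$. Then
$$S=1/\ell,\qquad g^2/p\sim\ell^{2-2\beta}/4,\qquad v^2S\sim\ell^{3-2\beta}/16.$$
The variance is finite and $\widetilde I_0(c)<\infty$ for every $c$, yet $I_0\equiv\infty$. Without (3.3), the simpler test therefore cannot replace (2.5).

## 6 Concluding remarks

We have characterized the income distributions for which the curve comparing the poorest with the richest is estimated uniformly at the rate $\sqrt n$, and those for which it obeys a functional central limit theorem. Compared with the Lorenz curve, exactly one further condition appears, namely the test (2.5). It excludes every unbounded distribution with a positive minimum income, and a different estimator cannot restore the rate locally uniformly. Weighted bootstrap bands nevertheless cover the whole curve in all the finite-variance models of Table 5.1.

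The necessity statements were proved for $\kappa<1/2$ only. In the critical case where $D(0)-D(p)$ is of exact order $\sqrt p$, they show that the normalized uniform error diverges, but we have not determined its speed.
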